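\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\X}{\mathcal{X}}

\begin{document}

\title{Fixed Priorities Force Exponential Separation in Continuous Feedback Motion Planning for 3D Nonholonomic Robots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies teams of 3D nonholonomic robots whose feedback laws are decoupled by fixed priorities, so that each robot ignores those ranked below it. The robots move in obstacle-free space. They must stay a distance $r_c$ apart from every sufficiently separated initial state, and must reach target positions and headings from almost every such state. For $N$ strictly ordered robots, we prove that robot $k\ge2$ needs a reaction range of at least $2^{N-k}r_c$, and that its target must be at least this far from the targets of all higher robots. The bounds hold for all continuous laws, including time-varying and dynamic ones, and for locally bounded discontinuous laws with Krasovskii solutions. They are sharp: whenever they hold strictly, a composite vector field and a time-varying controller solve the problem, with bounded speed but no uniform bound on the angular velocity. We also determine the exact threshold on the targets when several robots share a priority level. Finally, sampled decisions make the required range and separation independent of $N$, provided that the robots share a clock, a frame and the list of targets, and can turn on the spot.
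\end{abstract}

\section{Introduction}

Priorities are a standard way to split a multi-robot motion planning problem into single-robot problems \cite{erdmann}. Each robot treats the robots ranked above it as moving obstacles and disregards the others. For open-loop planning, this is complete when every robot has a path that avoids the endpoints of the other robots \cite{cap}. Priorities have also been used to coordinate robots along fixed paths \cite{gregoire} and within navigation functions \cite{roussos}.

He, Yao, Sun and Li \cite{he} brought this idea to the vector field (VF) method for 3D nonholonomic robots with specified terminal headings. Their robots follow a navigation VF, which is blended with a tangential VF when a higher robot is within a reaction range $r_d$. The priorities remove the algebraic loop that appears when two robots react to each other's velocity. The scheme is demonstrated on seven robots, without a theorem for the team. Later work has added curvature bounds \cite{cvf} and safety under an initial heading mismatch \cite{dival} for a single robot. It remains to know for which teams a feedback law with this one-way structure can be safe and convergent at all.

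The known topological obstructions do not settle this question. Continuous navigation around obstacles has undesired equilibria, but their basins can have measure zero \cite{kr}, and hybrid feedback is used to overcome them robustly \cite{sanfelice}. The necessary conditions for safety in \cite{kk,desa} concern the Euler characteristic of a given safe set and do not involve the information structure. When robots react to one another, barrier certificates provide safety for large teams \cite{wang}.

We show that fixed priorities have an exponential cost, and we compute it. The contributions are as follows.
\begin{enumerate}
\item For $N$ strictly ordered robots under continuous or Krasovskii feedback, safety from all well-separated initial states and convergence from almost all of them force a reaction range and a target separation of $2^{N-k}r_c$ on robot $k\ge2$ (Theorem~\ref{th:nec}). Here $r_c$ is the collision distance. No choice of gains or speeds avoids this.
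\item For priority levels of any sizes, the factor $2^{N-k}$ in the target separation becomes the product of the numbers $n+1$, where $n$ runs over the sizes of the lower levels. Above this threshold, a locally Lipschitz time-varying law solves the problem in obstacle-free space, with unconstrained angular velocity (Theorem~\ref{th:suff}). For strictly ordered robots, its reaction ranges are arbitrarily close to the lower bounds.
\item A supervisor that initially selects one of $K$ such laws for the same strict order, and must succeed from every well-separated state, still needs a target separation of $2^{\lfloor (N-2)/K\rfloor}r_c$ (Corollary~\ref{cor:sup}).
\item With sampled decisions, a common clock and frame, known targets and turns on the spot, a range of $8r_c$ and a separation of $30r_c$ suffice for every $N$ (Theorem~\ref{th:samp}).
\end{enumerate}

The mechanism is that a continuously controlled robot can always be caught on the segment between two higher robots. These two cannot make room, because they ignore it. The next robot can be caught in the shorter of the two remaining gaps, and so on.

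That a continuous controller cannot always choose a side in time is Lamport's Buridan principle \cite{lamport}. That collinear chains govern the topology of hard-sphere configuration spaces is known from Baryshnikov, Bubenik and Kahle \cite{bbk} and from Alpert \cite{alpert}. Related cohomology classes bound the number of rules of a motion planner for point robots \cite{cfw}. Lemma~\ref{lem:line} is a closed-loop form of these ideas. What is added here is the recursion along the priority order, the resulting thresholds, and the control laws that match them.

Section~\ref{sec:pre} formulates the problem. Section~\ref{sec:low} proves the necessary conditions and Section~\ref{sec:up} gives the matching design. Section~\ref{sec:samp} treats sampled decisions. Sections~\ref{sec:ex} and~\ref{sec:con} contain examples and conclusions.

\emph{Notations}: $\|\cdot\|$ is the Euclidean norm, $e_x=[1\ 0\ 0]^{\rm T}$, and $a^\wedge b=a\times b$. The unit sphere is $\mathbb{S}^2$, and $[a,b]$ is the segment joining two points. ``Almost every'' refers to Lebesgue measure on positions and Haar measure on attitudes.

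\section{Preliminaries and Problem Formulation}\label{sec:pre}

\subsection{Robot Model}

As in \cite{he}, robot $i\in\{1,\dots,N\}$ has position $p_i\in\R^3$, attitude $R_i\in{\rm SO}(3)$ and heading $h_i=R_ie_x$. Its kinematics are
\begin{equation}\label{eq:kin}
\dot p_i=v_ih_i,\qquad \dot R_i=R_i\Omega_i^\wedge,
\end{equation}
with inputs $v_i\in\R$ and $\Omega_i\in\R^3$. Two robots \emph{collide} if $\|p_i-p_j\|<r_c$. A set of robots is \emph{$L$-separated} if its pairwise distances are at least $L$.

\subsection{Prioritized Control Laws}

The team is partitioned into levels $\V_1,\dots,\V_m$ of sizes $n_1,\dots,n_m\ge1$, where $\V_1$ is the highest. Write $\V_{\le\ell}=\V_1\cup\dots\cup\V_\ell$. The order is \emph{strict} if $\V_k=\{k\}$ for all $k$, which is the case in \cite{he}. Define
\begin{equation}\label{eq:W}
W_\ell=\prod_{s=\ell+1}^{m}(n_s+1),\qquad W_m=1 .
\end{equation}
For a strict order, $W_k=2^{N-k}$.

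The state $x_\ell$ of level $\ell$ consists of the poses of its robots and, possibly, a finite-dimensional controller memory that starts at zero.

\begin{definition}\label{def:reg}
A \emph{regular prioritized law} takes the inputs and the memory derivative of each level $\ell$ from a set $\mathcal{U}_\ell(t,x_1,\dots,x_\ell)$, where $\mathcal{U}_\ell$ is upper semicontinuous and has nonempty compact convex values.
\end{definition}

This covers every continuous law in which each level ignores the lower ones. It also covers every such law that is only locally bounded, once each level is replaced by its Krasovskii regularization, which accounts for arbitrarily small measurement errors. Feedforward of the velocities of higher robots is included, since these are functions of the time and the higher states.

Because \eqref{eq:kin} is linear in the inputs, the closed loop is
\begin{equation}\label{eq:inc}
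\dot x_\ell\in\mathcal{F}_\ell(t,x_1,\dots,x_\ell),\qquad \ell=1,\dots,m,
\end{equation}
where each $\mathcal{F}_\ell$ is again upper semicontinuous with nonempty compact convex values. Such an inclusion is also called \emph{regular}. We regard it as defined on a Euclidean space, by composing $\mathcal{U}_\ell$ with the nearest-point projection onto ${\rm SO}(3)$ and multiplying by a cutoff. Attitudes that start in ${\rm SO}(3)$ stay there. A regular inclusion has local solutions, and a solution can be continued as long as it stays bounded \cite[\S7]{filippov}.

\begin{definition}\label{def:range}
For a strict order, robot $k$ has \emph{reaction range} $r_{dk}$ if $\mathcal{U}_k$ coincides with a nominal law $\mathcal{U}_k^0(t,x_k)$ of the same regularity whenever $\|p_k-p_j\|>r_{dk}$ for all $j<k$.
\end{definition}

\subsection{Problem Formulation}

Let $\X_L$ be the set of $L$-separated initial states of the team. An initial state is \emph{safe} if every solution from it is collision-free and is bounded on bounded time intervals.

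\textbf{Prioritized Motion Planning Problem}: Given the levels, target positions $p_{di}\in\R^3$ and target headings $e_{di}\in\mathbb{S}^2$, find a regular prioritized law and a number $L\ge r_c$ such that
\begin{enumerate}
\item every initial state in $\X_L$ is safe;
\item from almost every initial state in $\X_L$, every solution satisfies $p_i\to p_{di}$ and $h_i\to e_{di}$ for all $i$.
\end{enumerate}

The designer may take $L$ arbitrarily large. The law may depend on $N$ and on all targets, and no input bound is prescribed.

\section{Separation Forced by Priorities}\label{sec:low}

We first show that a group of robots can be lined up between two robots that ignore it. We then apply this fact level by level.

\subsection{Lining Robots Up}

Solutions of \eqref{eq:inc} need not be unique. The following standard approximation replaces continuous dependence on the initial state.

\begin{lemma}\label{lem:approx}
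Let $\dot x\in\mathcal{G}(t,x)$ be a regular inclusion on $[0,T]\times\R^d$. Let $\mathcal{K}$ be a compact set from which every solution is bounded. Then there are continuous maps $\phi_\nu:[0,T]\times\mathcal{K}\to\R^d$ with $\phi_\nu(0,\xi)=\xi$ and the following property. For any $\xi_\nu\in\mathcal{K}$, every subsequence of $\phi_\nu(\cdot,\xi_\nu)$ has a further subsequence that converges uniformly to a solution from $\mathcal{K}$.
\end{lemma}

\begin{proof}
See the Appendix.
\end{proof}

\begin{lemma}\label{lem:line}
Let $a,b:[0,T]\to\R^3$ be continuous, with $a(t)\ne b(t)$ for all $t$. Let $S_1,\dots,S_n$ be round spheres, each having $a(0)$ strictly inside and $b(0)$ strictly outside. Consider a regular inclusion whose state contains positions $p_1,\dots,p_n$. Let $\mathcal{K}$ be the set of initial states with $p_k\in S_k$ for all $k$ and with fixed values of the other coordinates.

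Suppose that every solution from $\mathcal{K}$ is bounded and keeps each $p_k(t)$ different from $a(t)$ and $b(t)$. Then some solution from $\mathcal{K}$ satisfies
\[
p_1(T),\dots,p_n(T)\in[a(T),b(T)] .
\]
\end{lemma}

\begin{proof}
Let $\iota_t(p)=(p-b(t))/\|p-b(t)\|^2$ be the inversion about $b(t)$. For $p\ne a(t),b(t)$, define
\[
\Psi_t(p)=\frac{\iota_t(p)-\iota_t(a(t))}{\|\iota_t(p)-\iota_t(a(t))\|}\in\mathbb{S}^2 .
\]
Put $u=(a(T)-b(T))/\|a(T)-b(T)\|$. If $\Psi_T(p)=u$, then $\iota_T(p)$ is a positive multiple of $u$ that is longer than $\iota_T(a(T))$. Hence $p\in[a(T),b(T)]$.

Let $p_k^\nu(t,\xi)$ be the positions in the maps of Lemma~\ref{lem:approx}. For large $\nu$ they avoid $a(t)$ and $b(t)$ for all $t$ and $\xi$, since otherwise a limit solution would not. Therefore
\[
H_t(\xi)=\big(\Psi_t(p_1^\nu(t,\xi)),\dots,\Psi_t(p_n^\nu(t,\xi))\big)
\]
is a homotopy of maps from $\mathcal{K}\cong S_1\times\dots\times S_n$ to $(\mathbb{S}^2)^n$.

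The closed ball bounded by $S_k$ does not contain $b(0)$. So $\iota_0$ maps it onto a round ball with $\iota_0(a(0))$ in its interior, and $\Psi_0:S_k\to\mathbb{S}^2$ is a homeomorphism. Thus $H_0$ is a homeomorphism, and $H_T$ has degree $\pm1$ and is surjective. Choose $\xi_\nu$ with $H_T(\xi_\nu)=(u,\dots,u)$. All the points $p_k^\nu(T,\xi_\nu)$ lie on the segment, and Lemma~\ref{lem:approx} gives a limit solution with the same property.
\end{proof}

\subsection{Necessary Conditions}

A \emph{completion} of an $L$-separated initial state of $\V_{\le\ell}$ is an element of $\X_L$ that agrees with it on $\V_{\le\ell}$. We will use the following observation.

\smallskip
(E) \emph{If a completion is safe, then every solution of the first $\ell$ levels extends to a solution of the team from that completion, on the same time interval. In particular, it is collision-free and bounded on bounded intervals.}
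\smallskip

Indeed, insert the given solution into the lower inclusions of \eqref{eq:inc} and take a maximal solution of these. Safety keeps it bounded, so it cannot end early.

\begin{theorem}\label{th:sep}
Fix a regular prioritized law and an $L$-separated initial state of $\V_{\le\ell}$ all of whose completions are safe. If $i,j\in\V_{\le\ell}$ satisfy $\|p_i(0)-p_j(0)\|\ge(W_\ell+2N)L$, then every solution satisfies
\begin{equation}\label{eq:sep}
\|p_i(t)-p_j(t)\|\ge W_\ell\,r_c\qquad\text{for all }t\ge0 .
\end{equation}
\end{theorem}

\begin{proof}
A \emph{ladder} between $i$ and $j$ is a family of concentric spheres such that
\begin{itemize}
\item each sphere separates $p_i(0)$ from $p_j(0)$;
\item any two radii differ by at least $L$;
\item each sphere is at distance at least $L$ from all initial positions of $\V_{\le\ell}$.
\end{itemize}
Consider the spheres about $p_i(0)$ with radii $L,2L,\dots,(W_\ell+2N-1)L$. Each robot other than $i$ and $j$ is closer than $L$ to at most two of them. Hence there is a ladder of $W_\ell-1$ spheres. We prove, by downward induction on $\ell$, that \eqref{eq:sep} holds whenever all completions are safe and such a ladder exists.

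For $\ell=m$ we have $W_m=1$, and \eqref{eq:sep} is the absence of collisions.

Let $\ell<m$, and write $n=n_{\ell+1}$ and $W=W_{\ell+1}$. The ladder has $(n+1)W-1$ spheres, which we number from the inside. Assume without loss of generality that $p_i(0)$ is inside them. Fix a time $T$ and a solution of the first $\ell$ levels on $[0,T]$.

Let the $k$-th robot of level $\ell+1$ start anywhere on sphere number $kW$, for $k=1,\dots,n$, with a fixed attitude. Every such choice is an $L$-separated initial state of $\V_{\le\ell+1}$ whose completions are safe. The fixed solution of the higher levels remains a solution for each choice, because these levels ignore level $\ell+1$. By (E), Lemma~\ref{lem:line} applies to the inclusion of level $\ell+1$, with $a=p_i$ and $b=p_j$. We obtain a solution in which all $n$ new robots lie on $[p_i(T),p_j(T)]$ at time $T$.

The unused spheres form $n+1$ blocks of $W-1$ consecutive spheres. Take any two robots among $i$, $j$ and the $n$ new ones. Their initial positions are separated by at least one whole block, which is a ladder between them for $\V_{\le\ell+1}$. By the induction hypothesis, they are at least $Wr_c$ apart at time $T$. The segment thus contains $n+2$ points with pairwise distances at least $Wr_c$. Its length is at least $(n+1)Wr_c=W_\ell r_c$.
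\end{proof}

\begin{theorem}\label{th:nec}
Suppose that a regular prioritized law solves the Prioritized Motion Planning Problem. Then the following hold.
\begin{enumerate}
\item For every $\ell$ and all distinct $i,j\in\V_{\le\ell}$,
\begin{equation}\label{eq:goal}
\|p_{di}-p_{dj}\|\ge W_\ell\,r_c .
\end{equation}
\item If the order is strict and robot $k\ge2$ has reaction range $r_{dk}$, then
\begin{equation}\label{eq:range}
r_{dk}\ge2^{N-k}r_c ,
\end{equation}
however far apart the targets are.
\end{enumerate}
\end{theorem}

\begin{proof}
1) The $(W_1+2N)L$-separated initial states have positive measure, so the team converges from one of them. Let $t\to\infty$ in \eqref{eq:sep}.

2) Suppose that $r_{dk}<W_kr_c$. Take a large sphere $S$ and two $L$-separated initial states of robots $1,\dots,k-1$. In the first, all positions are inside $S$, and in the second, all are outside. In both, they are at distance at least $(W_k+2N)L$ from $S$. By Objective~2 and (E), these states can be chosen so that robot~1 converges from both. Fix one solution from each, and call them histories A and B. Let $a(t)$ and $b(t)$ be the positions of robot~1 in the two histories.

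Start robot $k$ on $S$ with a fixed attitude, and consider a solution of its nominal law $\mathcal{U}_k^0$. As long as this solution is farther than $r_{dk}$ from all robots of history A, it forms with A a solution of the first $k$ levels. Theorem~\ref{th:sep} then keeps it at distance at least $W_kr_c>r_{dk}$ from these robots. By continuity, this remains true on its whole interval of existence. By (E), the solution is bounded on bounded intervals. The same reasoning applies to history B. So every nominal solution from $S$ stays at least $r_c$ away from both $a(t)$ and $b(t)$.

Both $a(t)$ and $b(t)$ tend to $p_{d1}$. Let $T$ be the first time at which $\|a-b\|=r_c$. Lemma~\ref{lem:line} with $n=1$ gives a nominal solution that lies on $[a(T),b(T)]$ at time $T$. It is then within $r_c/2$ of an endpoint, which is a contradiction.
\end{proof}

\begin{remark}
The failure is not confined to a set of measure zero. For a locally Lipschitz law without finite escape times, the colliding initial states form an open set, and $\X_L$ is the closure of its interior. For such laws, Theorem~\ref{th:nec} therefore holds even if safety is required only from almost every state in $\X_L$.
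\end{remark}

\begin{remark}
The proofs use only the triangular form \eqref{eq:inc}. They apply equally to single integrators and to models with higher-order dynamics or input limits. With circles in place of spheres, they apply in the plane.
\end{remark}

Keeping a few alternative laws available does not remove the exponential growth.

\begin{corollary}\label{cor:sup}
Consider $K$ regular prioritized laws for the same strict order. Suppose that for every initial state in $\X_L$, at least one of them is safe and makes all solutions converge to the targets. Then
\[
\|p_{d1}-p_{d2}\|\ge2^{\mu}r_c,\qquad \mu=\lfloor(N-2)/K\rfloor .
\]
\end{corollary}

\begin{proof}
Suppose not. Start robots 1 and 2 at distance $(2^\mu+2N)L$. We go through the laws in turn, and for each one we place the next $\mu$ robots, keeping the state $L$-separated.

If robots 1 and 2 fail to converge along some solution of the current law, place the $\mu$ robots arbitrarily. Otherwise, apply Theorem~\ref{th:sep} to the team formed by the robots already placed and these $\mu$ robots. Here $W_\ell=2^\mu$, and \eqref{eq:sep} is incompatible with convergence. So some placement is unsafe for the current law, and we choose it.

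Finally, place any remaining robots. By (E), a failure of a subteam persists in every completion. Hence all $K$ laws fail from the resulting initial state.
\end{proof}

\section{Motion Planning above the Threshold}\label{sec:up}

This section assumes that all inequalities \eqref{eq:goal} are strict. We first design a VF for fully actuated points $q_i\in\R^3$. We then derive a controller under which robot $i$ stays close to $q_i$ and attains its target heading.

\subsection{Vector Field Design}

Fix a speed $\bar v>0$. For $\eta>0$, define
\begin{equation}\label{eq:rho}
\rho_m=r_c+3\eta,\qquad \rho_{\ell-1}=(n_\ell+1)(\rho_\ell+2\eta)+3\eta .
\end{equation}
As $\eta\to0$, we have $\rho_\ell\to W_\ell r_c$. Choose $\eta$ so small that $\|p_{di}-p_{dj}\|>\rho_\ell+2\eta$ for every $\ell$ and all distinct $i,j\in\V_{\le\ell}$.

Lower levels will avoid an \emph{anchor} $c_j$ in place of $q_j$. Take a smooth function $\theta$ with $\theta=0$ on $[0,\eta/2]$, $0\le\theta'\le1$ and $\theta(r)\ge r-\eta$. Put
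\[
c_j=p_{dj}+\theta(\|q_j-p_{dj}\|)\frac{q_j-p_{dj}}{\|q_j-p_{dj}\|}.
\]
Then $\|c_j-q_j\|\le\eta$ and $\|\dot c_j\|\le\|\dot q_j\|$. The anchor rests at $p_{dj}$ whenever $\|q_j-p_{dj}\|\le\eta/2$.

A \emph{link} of level $\ell$ is a pair of distinct points $q_i,q_k$ of this level, or a pair consisting of such a point and the anchor of a higher robot. Its \emph{weight} is $1$ if its length is at most $\rho_\ell+\eta$, is $0$ if its length is at least $\rho_\ell+2\eta$, and is affine in between.

Let $i\in\V_\ell$ and $j\in\V_{\le\ell-1}$. Consider the simple chains of links from $q_i$ to $c_j$ whose intermediate points belong to level $\ell$. Let $\beta_{ij}$ be the maximum, over these chains, of the smallest weight in the chain. The composite VF is
\begin{equation}\label{eq:F}
F_i=w_i+\Big(1-\frac{\|w_i\|}{\bar v}\Big)G_i,\qquad w_i=\sum_{j\in\V_{\le\ell-1}}\beta_{ij}\dot c_j ,
\end{equation}
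where $\dot c_j$ is computed from $\dot q_j=F_j$. The term $w_i$ carries a chain of robots along with the anchor that it touches. The term $G_i$ provides navigation and is defined in two cases.

\emph{1) A level with one robot ($n_\ell=1$)}

Put
\[
u_i=\frac{\bar v\,(p_{di}-q_i)}{\max\{r_c,\|q_i-p_{di}\|\}},\qquad
\nu_{ij}=\frac{q_i-c_j}{\max\{\rho_\ell,\|q_i-c_j\|\}} .
\]
In the manner of the tangential fields of \cite{he,berkane}, define
\begin{equation}\label{eq:G1}
G_i=u_i+\sum_{j\in\V_{\le\ell-1}}\beta_{ij}\max\{0,-\nu_{ij}\cdot u_i\}\,\nu_{ij}.
\end{equation}

\emph{2) A level with several robots ($n_\ell\ge2$)}

Place all higher anchors at their targets. For a configuration $q\in\R^{3n_\ell}$ of the level, let $\delta(q)$ be its shortest link length minus $\rho_\ell$. Let $\mathcal{O}=\{q:\delta(q)>0\}$. This set contains the target configuration $q_d$.

\begin{lemma}\label{lem:group}
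There is a smooth VF $\hat G$ on $\R^{3n_\ell}$ that vanishes outside $\mathcal{O}$ and satisfies $\|\hat G\|\le\bar v\min\{1,\delta/r_c\}$ on $\mathcal{O}$. Its integral curves from almost every point of $\mathcal{O}$ converge to $q_d$ with a common exponential rate.
\end{lemma}

\begin{proof}
We first show that $\mathcal{O}$ is connected, by the expansion argument of \cite{bbk}. Let $\mathcal{O}^0$ be the set where all links have positive length. It is the complement of finitely many affine subspaces of codimension three, so it is path connected.

At a point of $\mathcal{O}^0$, the links of length at most $\rho_\ell$ join the points and anchors into clusters. Distinct anchors are more than $(n_\ell+1)\rho_\ell$ apart, so each cluster contains at most one anchor. Dilate each cluster about its anchor, or about one of its points if it has none. Every link of length $r\le\rho_\ell$ then has $\dot r=r$, and every point has speed at most $n_\ell\rho_\ell$.

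A partition of unity now gives a bounded smooth VF on $\mathcal{O}^0$ with $\dot r\ge r/2$ for all links of length $r\le\rho_\ell$. Its forward flow preserves $\mathcal{O}$ and carries every compact subset of $\mathcal{O}^0$ into $\mathcal{O}$. Applying this flow to paths shows that $\mathcal{O}$ is connected.

Give $\mathcal{O}$ a complete Riemannian metric, and let $d$ be the distance to $q_d$. The cut locus of $q_d$ is closed and has measure zero \cite[Ch.~10]{lee}. On its complement $\mathcal{O}'$, the field $Y=-\nabla(d^2/2)$ is smooth. Its forward trajectories follow minimizing geodesics within $\mathcal{O}'$ and satisfy $\dot d=-d$.

Let $\{\psi_k\}$ be a partition of unity on $\mathcal{O}'$ with compact supports. Set $\hat G=\sum_k\epsilon_k\psi_kY$, extended by zero. If the constants $\epsilon_k>0$ are small enough, then $\hat G$ is smooth and obeys the stated bound. It is a positive multiple of $Y$ on $\mathcal{O}'$, and the factor is bounded below near $q_d$. This gives the convergence.
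\end{proof}

Take a smooth $\gamma:[0,\infty)\to[0,1]$ that equals $1$ on $[0,\eta/4]$ and $0$ on $[\eta/2,\infty)$. With $\hat G_i$ the component of $\hat G$ for robot $i$, define
\begin{equation}\label{eq:G2}
G_i=\Big(\prod_{j\in\V_{\le\ell-1}}\gamma(\|q_j-p_{dj}\|)\Big)\hat G_i .
\end{equation}

In both cases, $F_i$ is locally Lipschitz and depends only on the first $\ell$ levels.

\begin{theorem}\label{th:vf}
Consider $\dot q_i=F_i$, and suppose that all links of each level $\ell$ are initially longer than $\rho_\ell+\eta$. Then the following hold.
\begin{enumerate}
\item For all $t\ge0$, the links of level $\ell$ are longer than $\rho_\ell$, and $\|F_i\|\le\bar v$ for all $i$.
\item There is $\kappa>0$ such that, for almost every such initial value, $\|q_i-p_{di}\|+\|F_i\|=O(e^{-\kappa t})$ for all $i$.
\end{enumerate}
\end{theorem}

\begin{proof}
1) We use induction on $\ell$. By the claim for the higher levels, two distinct higher anchors satisfy
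\[
\|c_j-c_{j'}\|>\rho_{\ell-1}-2\eta>(n_\ell+1)(\rho_\ell+2\eta).
\]
If $\beta_{ij}$ and $\beta_{ij'}$ were both positive, the two anchors would be joined by at most $n_\ell+1$ links, each shorter than $\rho_\ell+2\eta$. So for each $i$, at most one $\beta_{ij}$ is nonzero. It follows that $\|w_i\|\le\bar v$ and $\|G_i\|\le\bar v$, and \eqref{eq:F} gives $\|F_i\|\le\bar v$.

Now consider a link of length $r\in(\rho_\ell,\rho_\ell+\eta]$, which has weight one. If it joins $q_i$ to $c_j$, then $w_i=\dot c_j$. If it joins $q_i$ to $q_k$, then $\beta_{ij}=\beta_{kj}$ for all $j$, so $w_i=w_k$. Thus only the navigation terms can change $r$.

In case 1), we have $\nu_{ij}\cdot G_i\ge0$. Hence $\dot r\ge0$, and no link ever becomes shorter than $\rho_\ell+\eta$. In case 2), the navigation terms vanish unless all higher anchors are at their targets. Lemma~\ref{lem:group} then gives $|\dot r|\le2\bar v(r-\rho_\ell)/r_c$, so $r$ never reaches $\rho_\ell$.

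2) Fix initial values from which the higher levels converge. After some time $T$, their anchors rest at their targets, $w_i=0$, and the product in \eqref{eq:G2} equals one. The time-$T$ map of level $\ell$ has a locally Lipschitz inverse, so the preimage of a null set is null. By induction and Fubini's theorem, it suffices to prove the claim for the autonomous system $\dot q_i=G_i$ that holds after $T$. In case 2), this is Lemma~\ref{lem:group}.

In case 1), the point $q_i$ moves outside the open balls of radius $\rho_\ell+\eta$ about the anchors. In this region, $\beta_{ij}=1$ only on the boundary of the $j$-th ball. We have
\[
u_i\cdot G_i=\|u_i\|^2-\sum_j\beta_{ij}\max\{0,-\nu_{ij}\cdot u_i\}^2\ge0 .
\]
Equality holds only at $p_{di}$ and at the point $z_j$ of each ball that is farthest from $p_{di}$. By LaSalle's principle for $\|q_i-p_{di}\|^2$, every trajectory converges to one of these finitely many points.

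Near $z_j$, write $G_i=-\alpha(q_i-p_{di})+\alpha'(q_i-c_j)$ with continuous positive scalars $\alpha$ and $\alpha'$. Since $G_i(z_j)=0$ and $\|z_j-p_{di}\|>\|z_j-c_j\|$, we have $\alpha'>\alpha$ near $z_j$. The distance $y$ from the line through $p_{di}$ and $c_j$ obeys $\dot y=(\alpha'-\alpha)y$. A trajectory converging to $z_j$ therefore lies on this line at all large integer times. The initial points of such trajectories form a null set.

Finally, near $p_{di}$ we have $G_i=-(\bar v/r_c)(q_i-p_{di})$, which gives the exponential rate.
\end{proof}

\subsection{Controller Design}

A point ahead of a nonholonomic robot is fully actuated \cite{olfati}. We use a shrinking offset that also encodes the target heading. Choose $0<\lambda<\kappa$, and put
\begin{equation}\label{eq:q}
q_i=p_i+\varepsilon(t)(h_i+e_{di}),\qquad \varepsilon(t)=\tfrac{\eta}{4}e^{-\lambda t}.
\end{equation}
With $F_i$ evaluated at these points, the control law is
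\begin{equation}\label{eq:ctrl}
\begin{aligned}
v_i&=h_i\cdot F_i+\lambda\varepsilon\,(1+h_i\cdot e_{di}),\\
\Omega_i&=R_i^{\rm T}(h_i\times a_i),\qquad a_i=F_i/\varepsilon+\lambda e_{di}.
\end{aligned}
\end{equation}

\begin{theorem}\label{th:suff}
Suppose that the inequalities \eqref{eq:goal} are strict. Then the locally Lipschitz time-varying law \eqref{eq:ctrl} solves the Prioritized Motion Planning Problem with $L=\rho_1+4\eta$, and $|v_i|\le\bar v+\lambda\eta/2$ along all solutions from $\X_L$. For a strict order, robot $k$ has reaction range $\rho_k+4\eta$, which tends to $2^{N-k}r_c$ as $\eta\to0$.
\end{theorem}

\begin{proof}
Under \eqref{eq:ctrl},
\begin{equation}\label{eq:h}
\dot h_i=a_i-(a_i\cdot h_i)h_i .
\end{equation}
Differentiating \eqref{eq:q} gives
\[
\dot q_i=v_ih_i+\varepsilon\dot h_i-\lambda\varepsilon(h_i+e_{di})=F_i .
\]
Since $\|q_i-p_i\|\le\eta/2$, the length of a link differs from the distance between its two robots by at most $2\eta$. So Theorem~\ref{th:vf} applies to every initial state in $\X_L$, and $\|p_i-p_j\|>\rho_m-2\eta>r_c$ at all times. The bounds on the speed and the range follow as well. Solutions do not escape, because the speeds are bounded and ${\rm SO}(3)$ is compact.

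For almost every $q(0)$, Theorem~\ref{th:vf} gives $p_i\to p_{di}$ and $a_i\to\lambda e_{di}$. Fix such a $q(0)$. The function $a_i(t)$ then does not depend on the attitudes. By \eqref{eq:h}, the quantity $\sigma=h_i\cdot e_{di}$ satisfies $\dot\sigma=\lambda(1-\sigma^2)+o(1)$. Hence $h_i\to e_{di}$ or $h_i\to-e_{di}$.

Two unit solutions $h,h'$ of \eqref{eq:h} obey
\[
\frac{\rm d}{{\rm d}t}\|h-h'\|^2=-a_i\cdot(h+h')\,\|h-h'\|^2 .
\]
If they were distinct and both tended to $-e_{di}$, their distance would eventually increase, which is impossible. So at most one initial heading of each robot fails. The change of variables $(p,R)\mapsto(q,R)$ preserves measure, and Objective~2 follows.
\end{proof}

\begin{remark}
The speed bound can be made arbitrarily small and does not grow with the rank. The angular velocity is bounded along each convergent solution, but not uniformly over initial states. For a strict order, a robot needs only $c_j$ and $\dot c_j$ from the higher robots in its range. A level with several robots is controlled jointly and uses the states of all higher levels. We do not decide the case of equality in \eqref{eq:goal} and \eqref{eq:range}.
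\end{remark}

\section{Motion Planning with Sampled Decisions}\label{sec:samp}

A controller that makes a discrete choice and holds it lies outside Definition~\ref{def:reg}. We show that such choices remove the growth in $N$ while keeping the priorities strict. Rounding to a lattice \cite{demaine} and letting higher robots displace lower ones \cite{okumura} are established devices. We arrange them so that information flows only downward.

\begin{theorem}\label{th:samp}
Suppose that the robots \eqref{eq:kin} share a clock, a coordinate frame and the list of targets, and may turn on the spot. Let the initial positions be $30r_c$-separated, and likewise the targets. Then there is a sampled algorithm with the following properties.
\begin{enumerate}
\item Each robot uses only its own state, the shared data, and information from higher robots within distance $8r_c$.
\item No collision occurs, and the inputs are bounded independently of $N$.
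\item All target positions and headings are attained within $O(N^2(1+D/r_c))$ rounds of fixed duration, where $D=\max_i\|p_i(0)-p_{di}\|$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Coordinates.} Let $s=5r_c$, and let $g_i$ be a site of $s\mathbb{Z}^3$ nearest to $p_{di}$. These \emph{goal sites} are more than $4s$ apart. Take a smooth $\psi$ that equals $1$ near $0$, vanishes beyond $2s$, and has $|\psi'|\le1/(\sqrt3\,s)$. The map
\[
\Phi(x)=x+\sum_i\psi(\|x-g_i\|)(p_{di}-g_i)
\]
satisfies $\|{\rm D}\Phi-I\|\le1/2$. It is therefore a diffeomorphism that changes distances by a factor in $[1/2,3/2]$, and $\Phi(g_i)=p_{di}$. We describe polygonal motions in the coordinate $x$. The robots follow their images under $\Phi$ and turn on the spot at corners. The derivatives of $\Phi$ are bounded independently of $N$, and hence so are the inputs.

\emph{Algorithm.} First, each robot moves straight to a nearest site. The subsequent rounds cycle through the six perfect matchings of the lattice given by an axis and a parity. Let $d_i(x)$ be the least number of edges of a lattice path from $x$ to $g_i$ whose intermediate sites are not goal sites.

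In each matched pair of sites, the highest occupant $i$ is the \emph{leader}. It moves to the other site if this reduces $d_i$ by one and that site is not another robot's goal site. If the other site is occupied, its occupant is \emph{displaced} to the leader's site. The two travel along opposite halves of a rhombus, symmetrically about its center. The long diagonal of the rhombus is the lattice edge, and the short one has length $s/2$. A robot at its own goal site turns to its target heading.

The leader's motion does not depend on lower robots. Matched sites have physical distance at most $3s/2<8r_c$. This proves 1).

\emph{Safety.} In the first round, distances in the coordinate $x$ stay at least $4s-\sqrt3\,s$. Later, two robots of one pair stay at least $s/\sqrt5$ apart, and robots of different pairs stay at least $s/2$ apart. Physical distances are therefore at least $s/(2\sqrt5)>r_c$. This proves 2).

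\emph{Arrival.} A robot at its own goal site never leaves it. The highest robot that has not arrived moves as a leader at least once in every six rounds.

A displacement increases $d_i$ by at most one, unless the leader is entering its own goal site. In that case the increase is at most three, since any two neighbors of a goal site are joined by at most four edges around it. This exception occurs at most once per leader.

Let $M_k$ count the moves made as leaders by robots $1,\dots,k$ up to a given time, and let $d_i^0$ be the value of $d_i$ after the first round. Robots $1,\dots,k$ are displaced at most $M_{k-1}$ times in total. Since $\sum_{i\le k}d_i\ge0$, we get
\[
M_k\le M_{k-1}+\sum_{i\le k}(d_i^0+2).
\]
Hence $M_N\le N\sum_i(d_i^0+2)$. As $d_i^0=O(1+D/r_c)$, this proves 3).
\end{proof}

\section{Numerical Examples}\label{sec:ex}

The following examples evaluate the bounds above.

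The first has four strictly ordered robots, with the targets of robots 1 and 2 at distance $3r_c$. Let these two start far apart, and wait until they are within $3.2r_c$ of each other. Unless a collision or an escape occurs earlier, some start of robot 3 puts it between them at that time, within $1.6r_c$ of one of them. Some start of robot 4 then puts it in this gap, within $0.8r_c$ of another robot. No regular prioritized law solves this instance.

The second has seven strictly ordered robots, the team size simulated in \cite{he}. A regular law that meets both objectives with a common reaction range needs $r_d\ge32r_c$, however its VFs are composed.

The third has twenty robots and $r_c=1$\,m. Table~\ref{tab} lists the threshold separation between the targets of the two highest robots. Under the assumptions of Theorem~\ref{th:samp}, a separation of $30$\,m suffices for a strict order.

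\begin{table}[h]
\centering
\caption{Thresholds for regular laws, $N=20$, $r_c=1$\,m}\label{tab}
\begin{tabular}{lr}
\hline
Priority structure & Target separation\\
\hline
One level of twenty & $1$\,m\\
Two levels of ten & $11$\,m\\
Four levels of five & $216$\,m\\
Ten levels of two & $19\,683$\,m\\
Strict order & $262\,144$\,m\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:con}

Up to the case of equality, we have determined for which targets a regular law with fixed priority levels can steer a team safely in obstacle-free space. Each level of $n$ robots multiplies by $n+1$ the separation required among the robots above it. For a strict order, the reaction range must also grow exponentially with the size of the team. A scalable planner with the same guarantees must therefore give up either fixed one-way decoupling or regular feedback, and sampled decisions are one way of doing the latter. The lower bounds remain valid for robots with a minimum speed and a curvature bound, but the exact thresholds for such robots are left open.

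\appendix[Proof of Lemma~\ref{lem:approx}]

Take a locally finite smooth partition of unity $\{\psi_\alpha\}$ on $[0,T]\times\R^d$ whose supports have diameter less than $1/\nu$. Choose $z_\alpha$ in the support of $\psi_\alpha$ and $y_\alpha\in\mathcal{G}(z_\alpha)$, and put $g_\nu=\sum_\alpha\psi_\alpha y_\alpha$. The fields $g_\nu$ are smooth and are locally bounded uniformly in $\nu$. Moreover, $g_\nu(z)$ lies in the convex hull of the values of $\mathcal{G}$ on the $1/\nu$-neighborhood of $z$. Hence any uniform limit of their integral curves, as $\nu\to\infty$, solves the inclusion \cite[\S7]{filippov}.

We claim that, for large $\nu$, the integral curves from $\mathcal{K}$ have a common bound on $[0,T]$. Otherwise there are curves $x^\nu$, along a subsequence, that reach norms tending to infinity. For each large integer $B$, stop $x^\nu$ at the first time $\tau_\nu^B$ at which its norm equals $B$. For fixed $B$, the stopped curves are uniformly Lipschitz. By a diagonal argument, we may assume for every $B$ that they converge uniformly and that $\tau_\nu^B\to\tau^B$. The limits fit together into a solution from $\mathcal{K}$ on $[0,\sup_B\tau^B)$ with $\|x(\tau^B)\|=B$. This solution is unbounded, contrary to the hypothesis.

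For large $\nu$, let $\phi_\nu$ be the flow of $g_\nu$ from $\mathcal{K}$. It is continuous, and its curves are uniformly bounded and uniformly Lipschitz. The Arzel\`a--Ascoli theorem completes the proof.

\end{document}
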